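# A RIGIDITY THEOREM FOR NASH EQUILIBRIA OF MULTIOBJECTIVE ELLIPTIC CONTROL PROBLEMS WITH LINKED CONTROL REGIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box-constrained Nash equilibrium problems for the Poisson equation on a convex planar domain are investigated, in which every player has an individual tracking weight. Proportional weights are known to give a unique equilibrium for all targets and all positive control costs. It is proved that this condition is also necessary whenever the players are connected by links of three kinds: overlapping control regions, adjacent regions in a tiling where every player observes its own territory, and regions joined through an unobserved set. If the weights of two linked players are not proportional, then, for any prescribed nondegenerate bounds and small control costs $\nu$, there are at least a constant times $1/\nu$ equilibria on an open set of targets. The result extends to polyhedral tilings with piecewise constant weights in three dimensions. It fails in one dimension, and it fails when an observed zone separates the control regions.

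**Key Words:** Nash equilibrium, multiobjective optimal control, elliptic partial differential equations, potential games, multiplicity of equilibria, Runge approximation, Calderón problem.

**Mathematics Subject Classification (2020):** 49J20, 49N10, 91A10, 35R30.

# 1 Introduction

Several decision makers often act on one physical system while pursuing different goals. For systems governed by partial differential equations, Nash equilibria of this situation were studied by Ramos, Glowinski, and Periaux [15] and by Díaz and Lions [3]; see [5, 7, 9] for later developments. The first question about such a model is whether it predicts a single outcome.

Our starting point is the work of Borzì and Kanzow [1] on the Poisson equation with two box-constrained controls. They prove that the equilibrium is unique for arbitrary positive control costs, and they analyze a semismooth Newton method for computing it. Their players have different targets but measure the tracking error in the same norm. They remark that two auxiliary adjoint states in their proof coincide for this reason, and would differ for other tracking functionals.

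In applications, the players usually care about different parts of the domain. Two sufficient conditions for uniqueness are then available. If the tracking weights are proportional, the game has a convex potential in the sense of [14] and reduces to one control problem; see [9, 10]. Otherwise, the control costs are assumed to be large. The closest result of this type is due to Karl and Pörner [10], who give a lower bound on the costs that ensures uniqueness for different observation sets. Accurate tracking, however, requires small costs, and it is natural to ask which weights give uniqueness for all costs. In finite dimensions one would expect many. There, unique solvability is governed by the $P$-matrix property [6, 17], which needs no symmetry and survives small perturbations.

The purpose of this paper is to show that the elliptic problem behaves very differently. Let the domain be convex and planar, and let the players be connected by the links of Definition 2.3. These cover overlapping control regions, tilings in which every player observes its own territory, and control regions that meet one connected unobserved set. We prove in Theorem 6.1 that *the equilibrium is unique for all targets and all costs if and only if the weights are proportional*. Otherwise, the number of equilibria is unbounded, on open sets of targets and for any fixed nondegenerate bounds. Thus, in these geometries, the common norm in [1] cannot be changed even slightly. To our knowledge, no such necessary condition was known. We also show that uniqueness does survive small changes of the weights when an observed zone separates the control regions.

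The proof rests on sources whose sign is reversed by the adjoint states. This notion is modelled on the description of $P$-matrices by Fiedler and Pták [8]. We use Runge approximation by duality as in Lax [12], the selection argument of Browder [2], and a planar version of the linearized Calderón theorem of [4]. Our use of harmonic functions with a common zero set is related to [13]. The new steps are two constructions of sign-reversing sources and the passage from one such source to many equilibria.

Section 2 introduces the game, and Section 3 shows that a sign-reversing source produces many equilibria. Such sources are constructed in Sections 4 and 5. Section 6 contains the main theorem and its three-dimensional counterpart. Section 7 shows that the geometric hypotheses cannot be dropped, and Section 8 lists the remaining cases.

# 2 Elliptic Control Games with Individual Weights

In this section we fix the problem and the geometric hypotheses. Let $\Omega\subset\mathbb R^2$ be open, bounded, and convex, and let $f\in L^2(\Omega)$. There are $m\ge2$ players. Player $j$ has a nonempty open control region $\omega_j\subset\Omega$ and the admissible set

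$$\mathcal U_{ad,j}=\{u_j\in L^2(\omega_j)\mid l_j\le u_j\le r_j\ \text{a.e.}\},\qquad l_j,r_j\in L^\infty(\omega_j),\quad l_j<r_j\ \text{a.e.}$$

Let $B_j$ denote extension by zero and put $\mathcal U_{ad}=\prod_j\mathcal U_{ad,j}$. The state $y=y(u)$ solves

$$-\Delta y=f+\sum_jB_ju_j\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .$$

The objectives are

$$J_j(u)=\frac12\int_\Omega\rho_j\,(y(u)-z_j)^2\,dx+\frac{\nu_j}2\|u_j\|^2_{L^2(\omega_j)} .$$

Here $z_j\in L^2(\Omega)$ is the target, $\nu_j>0$ is the cost, and the weight $\rho_j\in L^\infty(\Omega)$ is nonnegative and not a.e. zero. Supports of weights are essential supports. The weights are called *proportional* if they are positive multiples of one function. Throughout, $f$ and the bounds are fixed.

**Definition 2.1** *A point $u\in\mathcal U_{ad}$ is a Nash equilibrium if each $u_j$ minimizes $J_j$ over $\mathcal U_{ad,j}$ when the other controls are held fixed.*

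Let $S$ be the inverse of $-\Delta$ with homogeneous Dirichlet conditions. It maps $L^2(\Omega)$ boundedly into $H^2(\Omega)$ and compactly into $C(\bar\Omega)$. By convexity of $J_j$ in $u_j$, the equilibria are the fixed points of the map $T$ given by

$$T_j(u)=\max\{l_j,\min\{r_j,\,p_j(u)/\nu_j\}\},\qquad p_j(u)=S\big(\rho_j(z_j-y(u))\big). \tag{1}$$

This map is continuous and compact in $L^2$.

**Proposition 2.2** *An equilibrium always exists. If the weights are proportional, the game has a strictly convex weighted potential. That is, there are $c_j>0$ and a differentiable strictly convex function $\Pi$ such that $J_j-c_j\Pi$ does not depend on $u_j$. Every game with such a potential has exactly one equilibrium.*

**Proof.** Existence follows from Schauder's theorem. If $\rho_j=c_j\rho$, take

$$\Pi(u)=\frac12\int_\Omega\rho\,y(u)^2-\sum_j\int_\Omega\rho\,z_j\,SB_ju_j+\sum_j\frac{\nu_j}{2c_j}\|u_j\|^2 .$$

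For any such potential, the first-order conditions of the players are those for minimizing $\Pi$ over $\mathcal U_{ad}$. $\square$

Let $G>0$ be the Green function and $g_x=G(\cdot,x)$. The map $x\mapsto g_x$ is bounded and continuous from $\Omega$ into $L^3(\Omega)$, and continuously differentiable into $L^{3/2}(\Omega)$. In particular, $S$ maps $L^{3/2}(\Omega)$ boundedly into the bounded continuous functions. The kernels

$$K_j(x,x')=\int_\Omega\rho_j\,g_x\,g_{x'}$$

are therefore symmetric, positive, bounded, and continuous on $\Omega\times\Om$. For a finite measure $w$ we write $Sw=\int g_x\,dw(x)$ and $K_jw=S(\rho_jSw)$. Then

$$p_j(u)-p_j(u')=-K_j\sum_kB_k(u_k-u_k'). \tag{2}$$

**Definition 2.3** *Two players $j\ne k$ are linked if at least one of the following conditions holds.*

- **(L1)** *$\omega_j\cap\omega_k\neq\emptyset$.*
- **(L2)** *The set $\bar\omega_j\cap\bar\omega_k$ has an accumulation point in $\Omega$. Moreover, $\rho_j=\rho_k=0$ a.e. outside the union of those $\bar\omega_i$ for which $\omega_i\subset\operatorname{supp}\rho_i$.*
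- **(L3)** *There is a connected open set $W\subset\Omega$ that meets both $\omega_j$ and $\omega_k$ and on which $\rho_j=\rho_k=0$ a.e.*

*The game is connected if any two players are joined by a chain of links.*

For example, the game is connected if $\Omega\setminus\bigcup_j\operatorname{supp}\rho_j$ is connected and meets every $\omega_j$. In that case the control regions may be arbitrarily small and far apart. The next lemma covers tilings, without any regularity of the interfaces.

**Lemma 2.4** *If the sets $\bar\omega_j$ cover $\Omega$ and $\omega_j\subset\operatorname{supp}\rho_j$ for all $j$, then the game is connected.*

**Proof.** Otherwise, divide the players into two groups with no link between them. Let $A$ and $A'$ be the unions of the corresponding sets $\bar\omega_j$. By (L2), $A\cap A'$ has no accumulation point in $\Omega$. Hence $\Omega\setminus(A\cap A')$ is connected. But $A$ and $A'$ split this set into two disjoint, nonempty, relatively closed parts. $\square$

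# 3 A Multiplicity Result

The aim of this section is to derive many equilibria from finitely many strict inequalities for the kernels $K_j$.

**Definition 3.1** *A reversal is a finite nonempty family of players $j_a$, points $x_a\in\bar\omega_{j_a}\cap\Omega$, and real masses $\alpha_a$ such that $w=\sum_a\alpha_a\delta_{x_a}$ satisfies*

$$\alpha_a\,(K_{j_a}w)(x_a)<0\qquad\text{for every }a .$$

The points need not be distinct. By (2), adding $w$ to the source gives each player involved an incentive to move further in the same direction.

We first show that the targets give considerable freedom in the choice of the adjoint states.

**Lemma 3.2**

*(a) Let $F\subset\Omega$ be compact, let $\Omega\setminus F$ be connected, and suppose that $\rho_j$ is not a.e. zero on $\Omega\setminus F$. Then every function harmonic near $F$ is a uniform limit on $F$ of functions $K_jw$, where $w$ is a finite combination of Dirac masses in $F$.*

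*(b) For every $q\in L^\infty(\Omega)$ and $\delta>0$ there is $z\in L^2(\Omega)$ such that $|S(\rho_jz)-q|\le\delta$ outside a set of measure at most $\delta$.*

**Proof.** (a) Let $\mu$ be a signed measure on $F$ that annihilates $K_j(\cdot,x)$ for all $x\in F$. Then
$$\int\rho_j(S\mu)^2=\iint K_j\,d\mu\,d\mu=0 .$$
Thus $S\mu$, which is harmonic on the connected set $\Omega\setminus F$, vanishes on a subset of positive measure. Hence it vanishes on all of $\Omega\setminus F$. If $\varphi\in C_c^\infty(\Omega)$ is harmonic near $F$, it follows that $\int\varphi\,d\mu=-\int S\mu\,\Delta\varphi=0$. The Hahn–Banach theorem gives the claim.

(b) By Lusin's theorem we may assume that $q$ is uniformly continuous. Let $F$ be a finite union of disjoint, small, closed squares that fills $\Omega$ up to a set of small measure. After omitting one square if necessary, $\rho_j$ is not a.e. zero outside $F$. Approximate $q$ by a constant on each square, apply (a), and put $z=Sw$. $\square$

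**Theorem 3.3** *Suppose that a reversal exists. Then there is $\kappa>0$ with the following property. For every integer $N\ge1$ there is a nonempty open set $Z_N\subset L^2(\Omega)^m$ such that the game has at least $N+1$ equilibria with distinct states whenever $z\in Z_N$ and $0<\nu_j\le\kappa/N$ for all $j$.*

**Proof.** By continuity, we may assume that the points $x_a$ are distinct and lie in $\omega_{j_a}$. Put $\epsilon_a=\operatorname{sign}\alpha_a$. There are disjoint discs $D_a\subset\omega_{j_a}$ and a number $\gamma>0$ such that

$$-\epsilon_a\,K_{j_a}\Big(\sum_b\alpha_bv_b\Big)\ge8\gamma\quad\text{on }D_a \tag{3}$$

for all probability densities $v_b$ supported in $D_b$. Let $M$ bound all $|l_j|$ and $|r_j|$, and define

$$\lambda_0=\min_a\frac1{|\alpha_a|}\int_{D_a}(r_{j_a}-l_{j_a}),\qquad\lambda=\frac{\lambda_0}N,\qquad\kappa=\frac{\gamma\lambda_0}M .$$

We first construct a chain of bang-bang controls. Choose disjoint measurable sets $I_{a,1},\dots,I_{a,N}\subset D_a$ with
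$$\int_{I_{a,s}}(r_{j_a}-l_{j_a})=\lambda|\alpha_a| .$$
For $t=0,\dots,N$, let $u_j^t=r_j$ on those sets $I_{a,s}$ with $j_a=j$ for which either $\epsilon_a=1$ and $s\le t$, or $\epsilon_a=-1$ and $s>t$. Let $u^t_j=l_j$ elsewhere. The functions $d_j^t=p_j(u^t)-p_j(u^0)$ do not depend on the targets. By (2) and (3),

$$\epsilon_a\,(d^t_{j_a}-d^{t-1}_{j_a})\ge8\gamma\lambda\quad\text{on }D_a,\qquad t=1,\dots,N. \tag{4}$$

Next we prescribe switching thresholds. Put $q_j=-\frac12(d_j^{s-1}+d_j^s)$ on each $I_{a,s}$ with $j_a=j$, and $q_j=-4\gamma\lambda-\max_t\|d_j^t\|_\infty$ elsewhere. From (4) we obtain, for every $t$,

$$q_j+d_j^t\ge4\gamma\lambda\ \text{ where }u_j^t=r_j,\qquad q_j+d_j^t\le-4\gamma\lambda\ \text{ where }u_j^t=l_j . \tag{5}$$

Write $\|u\|_1=\sum_j\|u_j\|_{L^1(\omega_j)}$. Since the kernels are bounded, there is $\delta>0$ such that

$$\|u-u'\|_1\le\delta\quad\Longrightarrow\quad\|p_j(u)-p_j(u')\|_\infty\le\gamma\lambda\ \text{ for all }j. \tag{6}$$

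Apply Lemma 3.2(b) to choose $z_j-y(u^0)$. This gives targets $z_j^*$ for which $|p_j(u^0)-q_j|\le\gamma\lambda$ outside sets $E_j$ with $\sum_j|E_j|\le\delta/(4M)$. Define

$$Z_N=\{z\mid \|S(\rho_j(z_j-z_j^*))\|_\infty<\gamma\lambda\ \text{ for all }j\}.$$

Now let $z\in Z_N$, $\nu_j\le\kappa/N$, and $\|u-u^t\|_1\le\delta$. Outside $E_j$ we have $|p_j(u)-q_j-d_j^t|\le3\gamma\lambda$. Since $\nu_jM\le\gamma\lambda$, (1) and (5) show that $T_j(u)=u_j^t$ a.e. on $\omega_j\setminus E_j$. Consequently,

$$\|T(u)-u^t\|_1\le\delta/2 . \tag{7}$$

Schauder's theorem, applied to $\{u\in\mathcal U_{ad}\mid\|u-u^t\|_1\le\delta\}$, gives an equilibrium $\bar u^t$ for every $t$. For $t>s$, (4) and (6) yield
$$\epsilon_a\big(p_{j_a}(\bar u^t)-p_{j_a}(\bar u^s)\big)\ge6\gamma\lambda\quad\text{on }D_a .$$
Hence the states are distinct. $\square$

**Remark 3.4** The margin in (7) also passes the multiplicity on to discretizations. Let $T_h$ map $\{|u|\le M\}$ continuously into a finite-dimensional part of itself, with $\|T_h(u)-T(u)\|_1\le\delta/2$. Then Brouwer's theorem gives $N+1$ distinct fixed points of $T_h$.

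# 4 Overlapping and Adjacent Control Regions

Here we show that, under (L1) or (L2), the absence of reversals forces proportional weights. The idea is that two players can place opposite masses next to each other along their common boundary. They can thereby create a dipole of either orientation.

Let $x_0\in\Omega$ be an accumulation point of $\bar\omega_j\cap\bar\omega_k$. Choose points $x_n\ne x_0$ in this set with $x_n\to x_0$ and $(x_n-x_0)/|x_n-x_0|\to\tau$. Define

$$\psi=\partial_\tau g_x\big|_{x=x_0}-\beta g_{x_0},\qquad\eta_i=S(\rho_i\psi),\qquad\xi=K_k(x_0,\cdot)-c\,K_j(x_0,\cdot). \tag{8}$$

The numbers $\beta$ and $c>0$ are determined by $\eta_j(x_0)=0$ and $\xi(x_0)=0$.

**Lemma 4.1** *If there is no reversal, then $\xi\,\eta_i=0$ on $\omega_i$ for every player $i$.*

**Proof.** Fix $i$ and $x\in\omega_i$. For $s,t\in\mathbb R$ and $\theta\in\{0,1\}$, consider the continuous functions

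$$\pi_\ell=s\,K_\ell(\cdot,x_0)+t\,\eta_\ell+\theta\,K_\ell(\cdot,x),\qquad\ell=1,\dots,m .$$

We claim that a reversal exists if

$$\pi_j(x_0)\,\pi_k(x_0)<0\qquad\text{and, in case }\theta=1,\qquad\pi_i(x)<0 . \tag{9}$$

Indeed, put

$$w_n=(s-t\beta)\,\delta_{x_0}+t\,\frac{\delta_{x_n}-\delta_{x_0}}{|x_n-x_0|}+\theta\,\delta_x .$$

Then $K_\ell w_n\to\pi_\ell$ uniformly. For large $n$, the functions $K_jw_n$ and $K_kw_n$ have opposite signs at $x_0$, and also at $x_n$. Each nonzero mass at these two points can thus be assigned to one of the players $j,k$ so that the inequality in Definition 3.1 holds. If $\theta=1$, the mass at $x$ is assigned to player $i$. This proves the claim.

If $\eta_k(x_0)\ne0$, then (9) holds with $\theta=0$, $t=1$, and a small $s$ whose sign is opposite to that of $\eta_k(x_0)$. Hence $\eta_k(x_0)=0$.

Now take $\theta=1$. The values $\pi_j(x_0)$ and $\pi_k(x_0)$ do not depend on $t$, and
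$$\pi_k(x_0)-c\,\pi_j(x_0)=\xi(x).$$
Suppose that $\xi(x)\eta_i(x)\neq0$. Choose $s$ such that $c\,\pi_j(x_0)=-\xi(x)/2$, which gives $\pi_k(x_0)=\xi(x)/2$. Then choose $t$ such that $\pi_i(x)<0$. Again (9) holds, a contradiction. $\square$

**Proposition 4.2** *If $j$ and $k$ satisfy (L2) and there is no reversal, then $\rho_j$ and $\rho_k$ are proportional.*

**Proof.** The function $\psi$ is harmonic on $\Omega\setminus\{x_0\}$ and has a pole, so $\psi\ne0$ a.e. Since $-\Delta\eta_i=\rho_i\psi$, the function $\eta_i$ cannot vanish on a disc contained in $\operatorname{supp}\rho_i$. By Lemma 4.1 and continuity, $\xi=0$ on $\bar\omega_i$ whenever $\omega_i\subset\operatorname{supp}\rho_i$.

The second derivatives of an $H^2$ function vanish a.e. on its zero set. As $-\Delta\xi=(\rho_k-c\rho_j)g_{x_0}$ and $g_{x_0}>0$, we get $\rho_k=c\rho_j$ a.e. on all these sets. Outside them, both weights vanish. $\square$

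Under (L1), the weights may differ only far away from every control region. To detect this, we use the following case of the linearized Calderón theorem. For smooth domains it follows from [4]. We give a direct proof that allows corners.

**Lemma 4.3** *Let $D\subset\Omega$ be a disc. If $K_k(x,x')=c(x)K_j(x,x')$ for all $x,x'\in D$, then $\rho_j$ and $\rho_k$ are proportional.*

**Proof.** Symmetry and positivity of the kernels show that $c$ is a positive constant. With $\sigma=\rho_k-c\rho_j$, we have $\int\sigma g_xg_{x'}=0$ for $x,x'\in D$. Applying $\Delta_{x'}$ gives $\sigma=0$ a.e. on $D$.

Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)\in D$. The integrable function $\tilde\sigma=(\sigma\circ\varphi)|\varphi'|^2$ vanishes for $|\zeta|<e^{-t_0}$, for some $t_0>0$. By conformal invariance, it satisfies the same identity with the Green function of the disc, for $x,x'$ near $0$. For $\zeta=e^{-t+i\theta}$ and $|x|<|\zeta|$, that Green function equals

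$$\frac t{2\pi}+\frac1\pi\sum_{\ell\ge1}\frac{\sinh(\ell t)}\ell\operatorname{Re}\big(x^\ell e^{-i\ell\theta}\big).$$

Fix $n\ge0$ and put $s_n(t)=e^{-2t}\int_0^{2\pi}\tilde\sigma(e^{-t+i\theta})e^{in\theta}\,d\theta$, so that $s_n\in L^1(0,t_0)$. Comparing the coefficients of $x^\ell\,\overline{x'}^{\,\ell+n}$ gives

$$\int_0^{t_0}s_n(t)\sinh(\ell t)\sinh((\ell+n)t)\,dt=0,\qquad\ell\ge1 .$$

Thus the entire function

$$H(\lambda)=\int_0^{t_0}s_n(t)\big[\cosh((2\lambda+n)t)-\cosh(nt)\big]\,dt$$

vanishes at the positive integers. The function $e^{-2t_0\lambda}H(\lambda)$ is bounded on the right half-plane, and these zeros violate the Blaschke condition. Hence $H\equiv0$.

It follows that the cosine transform of $s_n$ is constant, and the constant is zero by the Riemann–Lebesgue lemma. Therefore $s_n=0$ for all $n\ge0$. Since $\tilde\sigma$ is real, $\sigma=0$. $\square$

**Proposition 4.4** *If $j$ and $k$ satisfy (L1) and there is no reversal, then $\rho_j$ and $\rho_k$ are proportional.*

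**Proof.** Choose a disc $D\subset\omega_j\cap\omega_k$ that is either contained in $\operatorname{supp}\rho_j$ or disjoint from it. Let $x_0\in D$ and use (8).

In the first case, the zero set of $\eta_j$ is nowhere dense in $D$, as in the proof of Proposition 4.2. In the second case, $\eta_j$ is harmonic in $D$ and
$$\partial_\tau\eta_j(x_0)-\beta\eta_j(x_0)=\int\rho_j\psi^2>0 ,$$
so the same conclusion holds. Lemma 4.1 now gives $\xi=0$ on $D$. Since $x_0\in D$ was arbitrary, Lemma 4.3 applies. $\square$

# 5 Control Regions Joined by an Unobserved Set

Under (L3) the players cannot form a dipole, because their regions may be far apart. We show that a suitable sign pattern in one region determines the sign of a harmonic function at a point of the other. This takes the place of direct contact.

Identify $\mathbb R^2$ with $\mathbb C$. By thickening a polygonal arc in $W$, we obtain a polygonal Jordan domain $D$ with $\bar D\subset W$ that meets both $\omega_j$ and $\omega_k$. Fix $b\in D\cap\omega_k$. For $p$ harmonic in $D$, let $\Phi_p$ be the holomorphic function with
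$$\operatorname{Im}\Phi_p=p,\qquad\operatorname{Re}\Phi_p(b)=0 .$$
The linear map $p\mapsto\Phi_p$ is continuous for locally uniform convergence.

A *probe* is a set $F=R\cup\Gamma\subset D$ of the following form. In a coordinate $\zeta=(x-x_0)/\varepsilon$, the set $R$ is the rectangle $[-2,2]\times[-2,\frac12]$, and it lies in $\omega_j\setminus\{b\}$. The set $\Gamma$ is a simple polygonal arc from the point $\zeta=i/2$ to $b$ that meets $R$ only at its starting point. We put $\Theta_F=\zeta$ on $R$ and $\Theta_F=i/2$ on $\Gamma$. The maximum norm on $F$ is denoted by $\|\cdot\|_F$.

**Lemma 5.1** *Let $F$ be a probe and let $p,h$ be harmonic in $D$. Suppose that*

$$\|\Phi_p-\Theta_F\|_F<\tfrac18,\qquad hp\ge0\ \text{ on }R,\qquad h(b)\le0 .$$

*Then $h\equiv0$.*

**Proof.** Let $Q=(-1,1)^2$ and $Q'=(-1,1)\times(-1,\frac14)$. By Rouché's theorem, $\Phi_p$ takes every value $\lambda\in Q'$ exactly once in $R$, counted with multiplicity. This defines a holomorphic inverse $\Psi:Q'\to R$.

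The function $\phi=\Phi_h\circ\Psi$ satisfies
$$\operatorname{Im}\phi(\lambda)\,\operatorname{Im}\lambda=(hp)(\Psi(\lambda))\ge0\quad\text{on }Q' .$$
In particular, $\phi$ is real on $(-1,1)$. By Schwarz reflection it extends holomorphically to $Q$, with $\operatorname{Im}\phi\ge0$ in the upper half of $Q$.

For $|\zeta|<\frac18$ we have $\Phi_p(\zeta)\in Q'$, and therefore $\Phi_h=\phi\circ\Phi_p$ there. The function $\Phi_p$ maps the path $[0,i/2]\cup\Gamma$ into $Q$. By analytic continuation, the identity holds along this path. Hence
$$\operatorname{Im}\phi(\Phi_p(b))=h(b)\le0 .$$
Since $\Phi_p(b)$ lies in the open upper half of $Q$, the minimum principle gives $\operatorname{Im}\phi\equiv0$. Thus $h\equiv0$. $\square$

Let $Y$ be the closed span of $\{g_x\mid x\in\bar D\}$ in the Hilbert space $L^2\big((\rho_j+\rho_k)\,dx\big)$. For $v\in Y$, define

$$P_jv=S(\rho_jv),\qquad P_kv=S(\rho_kv),\qquad\Phi[v]=\Phi_{P_jv},\qquad L(v)=(P_kv)(b).$$

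The functions $P_jv$ and $P_kv$ are harmonic in $W$, and

$$(P_jv+P_kv)(x)=(v,g_x)_Y\qquad\text{for }x\in\bar D. \tag{10}$$

**Lemma 5.2** *Suppose that there is no reversal, and let $F$ be a probe. Then $L\ge0$ on the open set*
$$\mathcal O_F=\{v\in Y\mid\|\Phi[v]-\Theta_F\|_F<\tfrac18\}.$$

**Proof.** Otherwise there is a closed ball $\mathcal B\subset\mathcal O_F$ of positive radius on which $L<0$. For $v\in\mathcal B$, let $\mathcal C_v$ be the convex cone generated by $g_b$ and by the elements $-(P_jv)(x)\,g_x$ with $x\in R$.

This cone is dense in $Y$. If it were not, some $v'\neq0$ would have a nonpositive scalar product with all its generators. By (10), the harmonic function $h=P_jv'+P_kv'$ would satisfy $h(b)\le0$ and $h\,P_jv\ge0$ on $R$. Lemma 5.1 would give $h=0$ on $\bar D$, and then $v'=0$ by (10).

Consequently, for each $v\in\mathcal B$ there is a finite sum

$$w_v=\alpha_0\delta_b+\sum_a\alpha_a\delta_{x_a},\qquad\alpha_0\ge0,\quad x_a\in R,\quad\alpha_a\,(P_jv)(x_a)<0,$$

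such that $Sw_v\in\mathcal B$. For $v'\in\mathcal B$, let $\vartheta_v(v')$ be the minimum of $1$ and the numbers $\max\{0,-\alpha_a(P_jv')(x_a)\}$. The function $\vartheta_v$ is weakly continuous, and $\vartheta_v(v)>0$. Since $\mathcal B$ is weakly compact, there are $v_1,\dots,v_n$ with $\sum_s\vartheta_{v_s}>0$ on $\mathcal B$. Set

$$w(v)=\frac{\sum_s\vartheta_{v_s}(v)\,w_{v_s}}{\sum_s\vartheta_{v_s}(v)} .$$

The continuous map $v\mapsto Sw(v)$ sends the convex hull of $Sw_{v_1},\dots,Sw_{v_n}$ into itself. By Brouwer's theorem it has a fixed point $v=Sw$, where $w=w(v)$.

Then $K_jw=P_jv$. Every mass of $w$ in $R$ comes from an index $s$ with $\vartheta_{v_s}(v)>0$, so its sign is opposite to that of $K_jw$ at its location. The mass at $b$ is nonnegative, and $(K_kw)(b)=L(v)<0$. In particular, $w\ne0$. Assigning the nonzero masses to players $j$ and $k$, respectively, gives a reversal. $\square$

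**Proposition 5.3** *If $j$ and $k$ satisfy (L3) and there is no reversal, then $\rho_j$ and $\rho_k$ are proportional.*

**Proof.** Choose two probes with $F\cap F'=\{b\}$. For this, take two small disjoint rectangles and join them to $b$ by arcs that are otherwise disjoint. The sets $F$, $F'$, and $F\cup F'$ have connected complements.

We use Mergelyan's theorem [16, Theorem 20.5]: on a compact set with connected complement, every continuous function that is holomorphic in the interior is a uniform limit of polynomials. By Lemma 3.2(a), the imaginary part of a polynomial is a uniform limit on $\bar D$ of functions $P_jv$ with $v\in Y$. Together, these facts give the following statement.

(A) *Let $E$ be one of the sets $F$, $F'$, $F\cup F'$. Every continuous function on $E$ that is holomorphic in the interior and has real part zero at $b$ is a uniform limit of functions $\Phi[v]$.*

By (A), there is some $v_0\in\mathcal O_F$. If $\|\Phi[v]\|_F$ is small enough, then $v_0\pm v\in\mathcal O_F$, and Lemma 5.2 gives $|L(v)|\le L(v_0)$. The same argument applies to $F'$. By homogeneity,

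$$|L(v)|\le C\min\{\|\Phi[v]\|_F,\ \|\Phi[v]\|_{F'}\}\qquad\text{for all }v\in Y. \tag{11}$$

Suppose now that $(P_jv)(b)=0$, so that $\Phi[v](b)=0$. The function equal to $\Phi[v]$ on $F$ and to $0$ on $F'$ is continuous. By (A), there are $v_n\in Y$ with
$$\|\Phi[v-v_n]\|_F\to0\qquad\text{and}\qquad\|\Phi[v_n]\|_{F'}\to0 .$$
Applying (11) to $v-v_n$ and to $v_n$ shows that $L(v)=0$.

Hence $L$ is a multiple of the functional $v\mapsto(P_jv)(b)$. Taking $v=g_x$, we get $K_k(b,x)=c(b)K_j(b,x)$ for all $x\in D$. This holds for every $b\in D\cap\omega_k$, so Lemma 4.3 completes the proof. $\square$

# 6 Characterization of Uniqueness

We now combine the preceding results.

**Theorem 6.1** *Consider the planar game of Section 2 with fixed $f$ and fixed bounds $l_j<r_j$.*

*(i) Suppose that two linked players have weights that are not proportional. Then there is $\kappa>0$ with the following property. For every $N\ge1$ there is a nonempty open set of targets in $L^2(\Omega)^m$ for which the game has more than $N$ equilibria, with distinct states, whenever $0<\nu_j\le\kappa/N$ for all $j$.*

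*(ii) If the game is connected, the following statements are equivalent.*

- *(a) The weights are proportional.*
- *(b) For all targets and costs, the game has a strictly convex weighted potential.*
- *(c) For all targets and costs, the equilibrium is unique.*
- *(d) There are an integer $N$ and a sequence of cost vectors tending to zero such that, for each of these vectors, the targets with at most $N$ equilibria are dense.*

**Proof.** In case (i), one of Propositions 4.2, 4.4, and 5.3 shows that a reversal exists, and Theorem 3.3 applies.

In (ii), Proposition 2.2 gives (a) $\Rightarrow$ (b) $\Rightarrow$ (c), and (c) $\Rightarrow$ (d) is clear. If (a) fails in a connected game, then some linked pair has weights that are not proportional. Statement (i) then excludes (d). $\square$

If the weights are characteristic functions of observation domains, condition (a) says that these domains coincide up to null sets.

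**Example 6.2** Let two players control the two halves of the unit square, with bounds $\pm\frac12$, as in the experiments of [1]. For $\rho_1=\rho_2=1$ the equilibrium is always unique. Now let $\rho_2=1+\varepsilon\chi_E$, where $\varepsilon>0$ and $E$ is any measurable subset with $0<|E|<1$. By Lemma 2.4 and Theorem 6.1, the number of equilibria becomes unbounded, however small $\varepsilon$ and $|E|$ are.

In three dimensions a point dipole is too singular for the proof of Lemma 4.1. It can be replaced by a dipole spread along a short segment. A set is called polyhedral if it is the interior of a finite union of convex polyhedra.

**Theorem 6.3** *Let $\Omega\subset\mathbb R^3$ be a bounded convex polyhedron covered by the closures of polyhedral control regions $\omega_j$. Suppose that each $\rho_j$ is constant on the cells of a finite polyhedral partition and positive on $\omega_j$. Then (a)–(d) are equivalent. If (a) fails, the conclusion of Theorem 6.1(i) holds.*

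**Proof.** The map $x\mapsto g_x$ is still bounded and continuous into $L^2(\Omega)$. Hence Proposition 2.2 and Section 3 remain valid, with balls and cubes in place of discs and squares.

Finitely many segments do not disconnect $\Omega$. Thus any two players are joined by a chain in which consecutive closed regions share a planar disc in $\Omega$. It suffices to prove Proposition 4.2 for such a pair $j,k$. Choose coordinates in which the disc lies in $\{x_3=0\}$, is centred at $x_0=0$, and $\rho_j,\rho_k$ are constant on each half of a ball $B$ around $0$. In particular, these weights are even in $x_1$ on $B$.

Let $\mu_\varepsilon$ be the uniform probability measure on $I_\varepsilon=\{(0,s,0)\mid|s|\le\varepsilon\}$, and put
$$\psi_\varepsilon=\int\partial_{x_1}g_x\,d\mu_\varepsilon(x).$$
Since $|\psi_\varepsilon|\le C_\varepsilon/\operatorname{dist}(\cdot,I_\varepsilon)$, this function belongs to $L^q$ for $\frac32<q<2$. It is the derivative in $L^q$ of the potential of $\mu_\varepsilon$ under translation in the direction $e_1$. Moreover, $S$ maps $L^q$ boundedly into the bounded continuous functions. Taking difference quotients and Riemann sums, we find finite combinations $w$ of Dirac masses for which all $K_iw$ approximate $S(\rho_i\psi_\varepsilon)$ uniformly. These masses lie in the common disc, arbitrarily close to $I_\varepsilon$.

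Now let $\varepsilon\to0$. Then $\psi_\varepsilon\to\partial_{x_1}g_x|_{x=0}$ in $L^1$ and uniformly away from $0$. Hence $S(\rho_i\psi_\varepsilon)$ converges at every point other than $0$.

For $i\in\{j,k\}$ and $x\in I_\varepsilon$, split both factors $g_x$ and $\psi_\varepsilon$ in $\int\rho_ig_x\psi_\varepsilon$ into their free-space and regular parts. The product of the two free-space parts is integrable and odd in the first coordinate, so it contributes nothing on $B$. In each remaining term, one factor converges in $L^1$ and the other uniformly. Therefore $S(\rho_i\psi_\varepsilon)$ tends to a constant $e_i$, uniformly on $I_\varepsilon$.

In (8), take $\tau=(1,0,0)$ and interpret $\eta_i(x_0)$ as $e_i-\beta K_i(0,0)$ for $i\in\{j,k\}$. With the sources just constructed, condition (9) again yields a reversal for $x\ne x_0$. The remaining arguments of Lemma 4.1 and Proposition 4.2 apply unchanged. $\square$

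# 7 Two Uniqueness Results

This section shows that neither the links nor the restriction on the dimension can be omitted. Both results give uniqueness for all costs without proportional weights.

**Theorem 7.1** *In the setting of Section 2, let $0\le\rho\in L^\infty(\Omega)$ and $c_0>0$. Suppose that there are $\theta_j\in C^2(\bar\Omega)$ such that $\theta_j=1$ on $\omega_j$, $\theta_j=0$ on $\omega_k$ for $k\ne j$, and $\rho\ge c_0$ a.e. on $\{\nabla\theta_j\ne0\}$. Then there is $\varepsilon>0$ such that, whenever $|\rho_j-\rho|\le\varepsilon\rho$ for all $j$, the equilibrium is unique for all targets and costs.*

**Proof.** Let $v$ be the difference of two equilibria, and put $y_j=SB_jv_j$ and $y=\sum_jy_j$. Since $B_jv_j=-\theta_j\Delta y$, we have

$$y_j=\theta_jy+S\big(2\operatorname{div}(y\nabla\theta_j)-y\Delta\theta_j\big).$$

Write $\|y\|_\rho^2=\int\rho y^2$. The operator $S$ is bounded from $H^{-1}$ to $L^2$, and $\nabla\theta_j$ and $\Delta\theta_j$ vanish a.e. where $\rho<c_0$. Hence $\|y_j\|_\rho\le C\|y\|_\rho$. Adding the variational inequalities of the two equilibria gives

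$$0\ge\sum_j\nu_j\|v_j\|^2+\sum_j\int\rho_j\,y\,y_j\ge\sum_j\nu_j\|v_j\|^2+(1-mC\varepsilon)\|y\|_\rho^2 .$$

Thus $v=0$ if $\varepsilon\le1/(mC)$. $\square$

For two players, Theorems 6.1 and 7.1 turn the stability of uniqueness into a question of connectedness.

**Corollary 7.2** *In the planar setting, let $m=2$, let $O\subset\Omega$ be open and nonempty, and consider weights with $|\rho_j-\chi_O|\le\varepsilon\chi_O$, where $0<\varepsilon<1$.*

*(a) If a component of the open set $\omega_1\cup\omega_2\cup(\Omega\setminus\bar O)$ meets both control regions, then uniqueness for all targets and costs holds only for proportional weights.*

*(b) If no component of the compact set $\bar\omega_1\cup\bar\omega_2\cup\overline{\Omega\setminus O}$ meets both $\bar\omega_1$ and $\bar\omega_2$, then it holds for all these weights once $\varepsilon$ is small enough.*

**Proof.** (a) Suppose that neither (L1) nor (L3) holds. Form the union of $\omega_1$ with all components of $\Omega\setminus\bar O$ that meet it. Form also the union of $\omega_2$ with the remaining components. These two open sets are disjoint, which contradicts the hypothesis. So the players are linked, and Theorem 6.1 applies.

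(b) If no component of a compact metric space meets both of two closed subsets, the space splits into two disjoint compact parts, one containing each subset [18]. Choose a smooth $\theta_1$ that equals $1$ near the part containing $\bar\omega_1$ and $0$ near the other part. Then apply Theorem 7.1 with $\theta_2=1-\theta_1$ and $\rho=\chi_O$. $\square$

Finally, consider players who observe only their own territories. In the plane, two such territories with a common boundary arc always admit multiple equilibria for suitable targets and costs, by (L2). On an interval this never happens.

**Theorem 7.3** *Let $\Omega=(0,1)$ be divided into consecutive intervals $\omega_1,\dots,\omega_m$, and let $\rho_j=0$ outside $\omega_j$. Then the equilibrium is unique for all targets and costs.*

**Proof.** Put $\mathcal K(x,x')=K_j(x,x')$ for $x\in\omega_j$. By (1) and (2), the difference $w$ of the total controls of two equilibria satisfies $w+a\,\mathcal Kw=0$ with a bounded measurable function $a\ge0$. We have

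$$\mathcal K(x,x')=\int_0^1\tilde G(x,s)\,G(s,x')\,ds,\qquad\tilde G(x,s)=G(x,s)\rho_j(s)\ \text{ for }x\in\omega_j .$$

The kernel $G(x,s)=\min\{x,s\}(1-\max\{x,s\})$ is totally nonnegative, which means that all its minors at increasingly ordered points are nonnegative [11]. An ordered minor of $\tilde G$ vanishes unless every interval contains equally many row and column points. In that case it is a product of minors of $G$ and values of the weights. So $\tilde G$ is totally nonnegative as well.

By the Cauchy–Binet formula for kernels, $\det[\mathcal K(x_p,x_q)]\ge0$ for all finite families of points. The Fredholm series for $\det(I+a\mathcal K)$ thus starts with $1$ and has only nonnegative terms. Hence $w=0$. $\square$

# 8 Conclusion

For connected box-constrained Poisson games on convex planar domains, uniqueness of the Nash equilibrium for all targets and costs was shown to be equivalent to proportional tracking weights. Every other choice of weights gives at least a constant times $1/\nu$ equilibria on open sets of targets when the costs are small. In these geometries, a uniqueness theorem that covers all targets and different weights must therefore restrict the costs.

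The targets are obtained from a density argument, and no bound on their size was given. For two players near a common observation domain, the geometries left open are the borderline contacts between the two cases of Corollary 7.2 that are not covered by (L2). In three dimensions, only polyhedral tilings with piecewise constant weights were treated. An extension of (L3) would require a substitute for the reflection argument of Lemma 5.1.
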